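# The Relevance Vector Machine Decorrelates Coherent Sources on a Uniform Array

Claude

*Autonomous unpublished manuscript*

## Abstract

The relevance vector machine (RVM) beamformer fits a covariance built from uncorrelated sources, yet it works when the sources are perfectly correlated. Existing explanations concern its global minimum, although the cost is nonconvex. Here we analyze its stationary points for a uniform linear array of $m$ sensors, allowing arbitrary source waveforms, noise, and as few as one snapshot. For fixed directions and sufficient SNR, every stationary point whose normalized log-determinant is below order $m^2/\log^4 m$ approximates the ideal decorrelated covariance in the positive semidefinite order. A flat initialization has cost of order only $m\log(\mathrm{SNR})$, so on a large array every stationary point reached from it by descent is correct. An explicit three-source example shows that the threshold $m^2$ is optimal up to logarithms. The main tool is a bound on the effective dimension of every stationary point, which requires no assumption on separation or correlation.

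## 1. Introduction

Suppose that a uniform linear array with $m\ge3$ sensors records

$$
y(t)=\sum_{j=1}^k s_j(t)\phi(\theta_j)+\epsilon(t),\qquad
\phi(\theta)=\big[e^{il\theta}\big]_{l=-(m-1)/2}^{(m-1)/2},
\tag{1}
$$

for $t=1,\dots,n$. The distinct directions $\theta_j$ lie on the circle $\mathbb T$ and are unknown, as are their number and the waveforms. In matrix form, $Y=\Phi X+\mathcal E$. Under multipath propagation, or when $n=1$, the matrix $X$ can have rank one. The minimum variance adaptive beamformer (MVAB) then uses one source to cancel another.

Wipf and Nagarajan (2007) proposed giving the MVAB a covariance fitted by the RVM (Tipping, 2001). Their analysis treats the global minimum at vanishing noise, and it excludes local minima when the sample covariance itself belongs to the uncorrelated model. Their most striking experiment, a noisy uniform array with over 99% source correlation, falls under neither result. They observed that bad local minima are rarely encountered even with perfect correlation, but left this unexplained.

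We give an explanation for large uniform arrays. Bad stationary points exist, but their cost is far above that of ordinary initializations.

Sections 2 and 3 define the target covariance and the estimator. Section 4 gives the main results, and Section 5 constructs a bad stationary point that shows their sharpness. Related work is discussed in Section 6.

## 2. The Ideal Beamformer

Given a covariance $\Sigma$, the MVAB filter and its power spectrum are

$$
w(\theta)=\nu(\theta)\Sigma^{-1}\phi(\theta),\qquad
\nu(\theta)=\frac1{\phi(\theta)^H\Sigma^{-1}\phi(\theta)}.
$$

Let $x_j$ be the $j$-th row of $X/\sqrt n$, and let $P_j=|x_j|^2>0$ be its power. The covariance we would like to use is

$$
\Sigma_*=\lambda I+\sum_{j=1}^kP_j\phi(\theta_j)\phi(\theta_j)^H.
$$

It retains the directions and powers and discards all correlations.

Write $S_y=YY^H/n$ and $S_\epsilon=\mathcal E\mathcal E^H/n$. Our only assumption on the noise is

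$$
S_\epsilon\preceq\beta^2\lambda I,\qquad 0<\beta\le\tfrac12.
\tag{2}
$$

For white Gaussian noise of variance $\sigma^2$, this holds with high probability when $\lambda$ is a sufficiently large multiple of $\sigma^2(1+m/n)/\beta^2$. All results below are deterministic.

## 3. Covariance Estimation Using the RVM

The RVM minimizes

$$
\mathcal L(\gamma)=\log\det\Sigma+\operatorname{tr}(S_y\Sigma^{-1}),
\qquad
\Sigma=\lambda I+\int\phi\phi^H\,d\gamma,
$$

over finite nonnegative measures $\gamma$ on $\mathbb T$. By Carathéodory's theorem, a positive semidefinite Toeplitz matrix has such an integral representation, with $r$ atoms if its rank is $r<m$. Thus $\Sigma$ ranges over all Toeplitz matrices with $\Sigma\succeq\lambda I$.

Define

$$
K(\theta,\theta')=\phi(\theta)^H\Sigma^{-1}\phi(\theta'),\qquad
K(\theta)=K(\theta,\theta),\qquad
q(\theta)=n^{-1/2}\phi(\theta)^H\Sigma^{-1}Y.
$$

The kernel is real, because reversing the sensor order conjugates both $\Sigma$ and $\phi$. Also $K(\theta)\le m/\lambda$.

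The derivative of $\mathcal L$ with respect to mass at $\theta$ is $g(\theta)=K(\theta)-|q(\theta)|^2$. We call $\gamma$ *stationary* if $g\ge0$ everywhere and $g=0$ on its support. Every local minimum is stationary. The proofs use only the weaker conditions

$$
|q|^2\le(1+\beta)K\ \text{ on }\mathbb T,\qquad
g=0\ \text{ and }\ |g'|\le mK\ \text{ on }\operatorname{supp}\gamma.
\tag{3}
$$

Put $\kappa=\|\Sigma\|/\lambda$. Conditions (3) also hold at a stationary point of the usual gridded RVM if the grid spacing satisfies $h\le\beta/(m\kappa)$. Indeed, $0\le g\le m/\lambda$ on the grid, so Bernstein's inequality gives $\|g''\|_\infty\le2m^3/\lambda$. Hence $g\ge-h^2m^3/(4\lambda)$ everywhere, and $|g'|\le hm^3/\lambda$ at grid zeros. Now use $K\ge m/(\kappa\lambda)$. Theorems 1 and 2 therefore cover such grids, even with off-grid sources.

## 4. Analysis

### 4.1. Preliminaries

The letters $C$ and $c$ denote positive absolute constants whose values may change. Distances between angles are measured on $\mathbb T$. For complex vectors, $u\cdot v$ is the real part of their inner product. Set

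$$
H=I-\lambda\Sigma^{-1},\qquad
d=\operatorname{tr}H,\qquad
J=\log\det(\Sigma/\lambda),\qquad
D=\tfrac1n\|\Sigma^{-1/2}\Phi X\|_F^2.
$$

The posterior mean of the noiseless data is $HY$, and $d$ is the effective dimension of the fit. Comparing eigenvalues gives

$$
d\le J\le d(1+\log\kappa).
\tag{4}
$$

We measure the size of $\Sigma$ by

$$
L=\Big\lceil\log m+\min\{\log\kappa,\sqrt J\}\Big\rceil.
$$

At most $L$ eigenvalues of $\Sigma$ exceed $\lambda e^L$.

A nonnegative measure $\mu$ *represents* $\Sigma$ if $\Sigma=\int\phi\phi^Hd\mu$. One such measure is $\mu_0=\gamma+\lambda\,d\theta/2\pi$. Split

$$
q(\theta)=\sum_jK(\theta,\theta_j)x_j+q_\epsilon(\theta).
$$

By (2), $|q_\epsilon|^2\le\beta^2K$. Moreover $D=\int|q-q_\epsilon|^2d\mu_0$ and $\int K\,d\mu_0=m$. At a stationary point, $d=\int K\,d\gamma=\int|q|^2d\gamma$, so $\sqrt d\le\sqrt D+\beta\sqrt d$. Together with (3), this gives

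$$
d\le4D,\qquad |q-q_\epsilon|\le2\sqrt K,\qquad D\le4m.
\tag{5}
$$

### 4.2. Properties of Stationary Covariance Estimates

A stationary point could conceivably explain a few coherent sources by many false ones. The first result limits how many.

**Theorem 1.** *For arbitrary directions and waveforms, every stationary point satisfies*

$$
d+D\le Ck^2L\log^2m.
$$

*In particular, $\frac1n\|HY-\Phi X\|_F^2\le C\lambda k^2L\log^2m$.*

Appendix A contains the proof. The next lemma, proved in Appendix B, says that a fit of small dimension cannot couple distant directions.

**Lemma 1.** *There is an absolute constant $a>0$ such that, for every Toeplitz $\Sigma\succeq\lambda I$,*

$$
\rho(\theta,\theta'):=\frac{K(\theta,\theta')}{\sqrt{K(\theta)K(\theta')}}
\quad\text{satisfies}\quad
|\rho(\theta,\theta')|\le C\left(\frac{1+d}{m|\theta-\theta'|}\right)^a.
$$

From now on in this section, assume that the sources are separated by at least $\Delta\in(0,\pi]$.

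**Lemma 2.** *At a stationary point, set*

$$
\sigma=\sup_{|\theta-\theta'|\ge\Delta/4}|\rho(\theta,\theta')|,\qquad \delta=\beta+k\sigma.
$$

*If $\delta\le c$ and $m\Delta\ge2\pi k$, then $D\le2k$ and $\Sigma\preceq(1+C\sqrt\delta)\Sigma_*$. If also $mP_j\ge\lambda/\eta$ for all $j$, with $\eta\le1$, then*

$$
\Sigma\succeq(1-C\sqrt\delta-C\eta)\Sigma_*,
\qquad
|n^{-1/2}w(\theta_j)^HY-x_j|\le C\delta|x_j|.
$$

*Proof:* Put $z_j=\sqrt{K(\theta_j)}\,x_j$ and $Z=\max_j|z_j|$. If $\theta_j$ is a nearest source to $\theta$, then

$$
\left|\frac{q(\theta)}{\sqrt{K(\theta)}}-\rho(\theta,\theta_j)z_j\right|\le\beta+k\sigma Z.
\tag{6}
$$

Evaluating at a source that attains $Z$ and using (3) gives $Z\le1+C\delta$. Thus

$$
D=\sum_{j,l}\rho(\theta_j,\theta_l)\,z_j\cdot z_l\le2k.
$$

On the support of $\gamma$ we have $|q|=\sqrt K$. There (6) forces

$$
|\rho(\theta,\theta_j)|\ge1-C\delta,\qquad |z_j|\ge1-C\delta.
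\tag{7}
$$

The support therefore splits into clusters, each within $\Delta/4$ of one source.

Let $u(\theta)=\Sigma^{-1/2}\phi(\theta)/\sqrt{K(\theta)}$ and $u_j=u(\theta_j)$. Then $H=\int uu^HK\,d\gamma$. Let $\pi_j$ be the mass of $K\,d\gamma$ in cluster $j$. From $u_j^HHu_j\le1$ and (7), we get $\pi_j\le1+C\delta$.

In cluster $j$ write $u=\pm(u_j+r)$, where $\|r\|^2\le C\delta$. Remainders from different clusters have inner product at most $4\sigma$ in modulus. Bounding the row sums of the Gram kernels gives

$$
\Big\|\int rr^HK\,d\gamma\Big\|\le C\delta,\qquad
\Big\|\sum_j\pi_ju_ju_j^H\Big\|\le2.
$$

By Cauchy–Schwarz, $\|H-\sum_j\pi_ju_ju_j^H\|\le C\sqrt\delta$. With $P_j'=\pi_j/K(\theta_j)$, this says

$$
(1-C\sqrt\delta)\Sigma
\preceq\lambda I+\sum_jP_j'\phi(\theta_j)\phi(\theta_j)^H
\preceq(1+C\sqrt\delta)\Sigma.
\tag{8}
$$

Either $P_j'=0$, or (7) gives $P_j'\le(1+C\delta)P_j$. This proves the upper bound on $\Sigma$.

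Diagonal dominance gives $\frac m2I\preceq\Phi^H\Phi\preceq2mI$. Hence there is a filter $v_j$ with unit gain at $\theta_j$, zero gain at the other sources, and $\|v_j\|^2\le2/m$. The minimum variance property and (8) yield

$$
\frac{P_j}{Z^2}\le\frac1{K(\theta_j)}\le v_j^H\Sigma v_j
\le(1+C\sqrt\delta)\Big(P_j'+\frac{2\lambda}m\Big).
$$

Thus $P_j'\ge(1-C\sqrt\delta-C\eta)P_j$, which proves the lower bound. The same display gives $1/K(\theta_j)\le CP_j$. Since $n^{-1/2}w(\theta_j)^HY=q(\theta_j)/K(\theta_j)$, the last claim follows from (6). ∎

We can now state the main result.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1/2$ and $Q=(k/\varepsilon)^{C_0}$. Assume that $\beta\le\varepsilon^2/C_0$ and $mP_j\ge C_0\lambda/\varepsilon$ for all $j$. Then every stationary point with*

$$
L\le\frac{m\Delta}{Q\log^2m}
\tag{9}
$$

*satisfies*

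$$
(1-\varepsilon)\Sigma_*\preceq\Sigma\preceq(1+\varepsilon)\Sigma_*,
\qquad
|n^{-1/2}w(\theta_j)^HY-x_j|\le\varepsilon|x_j|\quad\text{for all }j.
\tag{10}
$$

*Proof:* Theorem 1 and Lemma 1 give $k\sigma\le Ck(k^2/Q)^a$. For large $C_0$, both $k\sigma$ and $\beta$ are at most an arbitrarily small multiple of $\varepsilon^2$, and $m\Delta\ge2\pi k$. Apply Lemma 2 with $\eta=\varepsilon/C_0$. ∎

Neither the number of snapshots nor the source correlations enter these hypotheses. The first part of (10) puts the RVM spectrum within a factor $1\pm\varepsilon$ of the ideal spectrum in every direction, including the noise floor between strong peaks. The second part excludes signal cancellation.

For fixed $k$, $\Delta$ and $\varepsilon$ and large $m$, a stationary point that violates (10) must have both

$$
J\gtrsim m^2/\log^4m
\qquad\text{and}\qquad
\log\kappa\gtrsim m/\log^2m.
$$

### 4.3. Choosing the Initialization

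Condition (9) holds automatically after descent from a flat spectrum. Put $\Lambda=1+\log(1+\|S_y\|/\lambda)$.

**Corollary 1.** *Assume the noise and power conditions of Theorem 2, and let*

$$
m\Delta^2\ge CQ^2\Lambda\log^4m.
$$

*Then (10) holds at every stationary point whose cost is at most that of the flat initialization $\Sigma=(\lambda+\|S_y\|)I$.*

*Proof:* Initially $\mathcal L-m\log\lambda\le m\Lambda$. The trace term is nonnegative, so any point of no greater cost has $J\le m\Lambda$. Hence $L\le C\sqrt{m\Lambda}$, and (9) holds. ∎

This guarantee does not depend on which descent method is used. For fixed directions, it permits an SNR as large as $\exp(c'm/\log^4m)$, where $c'$ depends on $k$, $\Delta$ and $\varepsilon$.

Lowering $\lambda$ gradually reduces the required separation to the Rayleigh scale $1/m$, up to the factor $Q\Lambda$.

**Corollary 2.** *Assume the noise and power conditions of Theorem 2, and let $m\Delta\ge Q\Lambda$. Start from $\gamma=0$ with noise parameter $2^R\lambda\ge\|S_y\|$. Repeat $R$ times: halve the noise parameter, and then move to any stationary point of the new cost without increasing that cost. The final point satisfies (10).*

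*Proof:* Condition (2) holds at every stage. At the current noise parameter $\lambda'$, define

$$
\mathcal J=\mathcal L-m\log\lambda'-\operatorname{tr}(S_\epsilon)/\lambda'.
$$

The signal–noise cross term in $\mathcal L$ is at most $2\beta\sqrt{kD}$ in modulus, and $0\le\operatorname{tr}(HS_\epsilon)/\lambda'\le J/4$. Therefore

$$
\tfrac34J-k\le\mathcal J\le J+2D+k.
$$

We show inductively that each stage ends with $D\le4k$ and $J\le C_1k\Lambda$. Initially $\gamma=0$ is stationary, $J=0$, and $D\le(1+\beta)^2k$. Halving $\lambda'$ at most doubles $J$ and $D$. After descent we thus have $d\le J\le C_2k\Lambda$, where $C_2$ depends only on $C_1$.

For large $C_0$, Lemma 1 now makes $\delta$ a small multiple of $\varepsilon^2$. Lemma 2 gives $D\le2k$ and $\|\Sigma\|\le C(\lambda'+\|S_y\|)$. By (4) and (5), $J\le C_1k\Lambda$ for an absolute $C_1$ independent of $C_2$. This closes the induction. At the last stage, Lemma 2 gives (10). ∎

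## 5. A Spurious Stationary Point

The restriction (9) cannot be removed, even for three widely separated sources.

**Theorem 3.** *For every $m\ge4$, there are noiseless data from sources at $\pi/2,-\pi/2,\pi$, a value $\lambda>0$ with $mP_j/\lambda\ge2^m$, and a stationary point such that*

$$
\Sigma\succeq4\lambda I,\qquad \log\kappa\le Cm,\qquad J\le Cm^2.
$$

Here $d\ge3m/4$, and (10) fails because $\Sigma_*$ has $\lambda$ as an eigenvalue. For $k=3$, both Theorem 1 and the threshold (9) are therefore optimal up to a factor of order $\log^2m$.

*Proof:* Put $r=m-1$ and $N=2m-1$. Identify real polynomials $f$ of degree at most $r$ with the real beam patterns $\cos^r(\theta/2)f(\tan(\theta/2))$. An inner product $\langle f,h\rangle$ that is a linear functional of the product $fh$ corresponds to a positive definite Toeplitz matrix. Its reproducing kernel corresponds to $K$.

Start with the Chebyshev inner product $\pi^{-1}\int_0^\pi f(\cos t)h(\cos t)\,dt$. For $x=\cos t$, set

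$$
v_1=\frac{\sin(Nt/2)}{\sin(t/2)},\qquad
v_2=\frac{\cos(Nt/2)}{\cos(t/2)},\qquad
v_3=\cos rt.
$$

The functionals $e_j(f)=\langle f,v_j\rangle$ are multiples of evaluation at the three source directions, with factors between $C^{-m}$ and $C^m$ in modulus. The kernel diagonal is $N/2+v_1v_2/2$, and $v_3(v_1+v_2)-v_1v_2=1$. So the diagonal equals $v^TR_0v$, where $R_0$ is symmetric with entries $O(N)$.

The Gram matrix of $v$ is

$$
G=\begin{pmatrix}N&1&1\\1&N&1\\1&1&1/2\end{pmatrix}.
$$

Direct inversion shows that $G^{-1}$ has the same off-diagonal entries as $zz^T$, where

$$
z=\frac{(1,\,1,\,-2(N-1))^T}{\sqrt{(N-1)(N-3)}}.
$$

Let $l=G^{-1}v$ be the dual basis, and let $V_0=\bigcap_j\ker e_j$. The kernel diagonal of $V_0$ is $l^TWl$, where $W=GR_0G-G$. It vanishes at the sources, so $W$ has zero diagonal. Integrating it gives $\operatorname{tr}(WG^{-1})=m-3$. Consequently $z^TWz=m-3$.

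Set $Z=zz^T+\eta I$ with $\eta>0$, and add $\sum_j(Z-G^{-1})_{jj}e_j(f)e_j(h)$ to the inner product. The result is still a linear functional of $fh$. It is unchanged on $V_0$, keeps $l$ orthogonal to $V_0$, and gives $l$ the Gram matrix $Z$. It is therefore positive definite and defines a Toeplitz matrix $\Sigma$.

The functionals $e_j$ now have representers $\tilde v=Z^{-1}l$, and the kernel diagonal is

$$
l^T(W+Z^{-1})l=\tilde v^TR\tilde v,\qquad R=Z+ZWZ.
$$

Since $\|W\|=O(N^3)$ and $|z|=O(1)$,

$$
Z^{1/2}WZ^{1/2}=(m-3)\frac{zz^T}{|z|^2}+O(N^3\sqrt\eta).
$$

For $\eta=cN^{-6}$ it follows that $R\succeq Z/2$. Choose three snapshots whose source sample covariance is $R$, after absorbing the scale factors of the $e_j$. Then $|q|^2=K$ on all of $\mathbb T$.

The modified norm is within polynomial factors of the Chebyshev norm, which is within $C^m$ of the $L^2(\mathbb T)$ norm of the beam pattern. The eigenvalues of $\Sigma$ and the source powers therefore lie in $[C^{-m},C^m]$. Take $\lambda=C_1^{-m}$ with $C_1$ sufficiently large. ∎

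## 6. Discussion

On a large uniform array, decorrelation holds at every stationary point that descent from an ordinary initialization can reach. This remains true with noise and a rank-one source matrix.

The closest earlier results are those of Wipf and Nagarajan (2007) and Wipf and Rao (2007), whose landscape guarantees cover orthogonal source waveforms. Pote and Rao (2020) interpreted robustness to correlation through Kullback–Leibler projection and studied two sources. They later developed the gridless formulation (Pote & Rao, 2023). Yang et al. (2023) studied the high-SNR robustness of the maximum likelihood solution to correlation. To our knowledge, none of these works controls stationary points for coherent sources.

Structured covariance likelihoods go back at least to Burg et al. (1982). Zwiernik et al. (2017) identified a region of concavity, Sturmfels et al. (2020) exhibited multiple local optima in Toeplitz models, and Busbib and Wiesel (2025) studied the landscape in Carathéodory coordinates. In our setting the sample covariance may be singular and far from the model. Spatial smoothing (Shan & Kailath, 1985) and convex super-resolution (Candès & Fernandez-Granda, 2014) also handle coherent sources, the latter under weaker separation. They are different estimators and do not explain the behavior of the RVM.

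Several ingredients are classical. The balance equation in Appendix A is modeled on Stieltjes's electrostatic description of polynomial zeros (Szegő, 1975). Lemma 3(a) uses an idea of Beckermann and Townsend (2017), and Lemma 4 uses an almost-analytic extension of Helffer–Sjöstrand type. Appendix B combines the Christoffel–Darboux formula with hole filling (Widman, 1971). Section 5 uses point-mass modifications in the manner of Koornwinder (1984).

The results have limits. The separation conditions contain a polynomial in $k$ whose exponent we have not optimized, and the constants do not certify a ten-sensor experiment. The parameter $\lambda$ must exceed the noise level, and we give no iteration counts. The point in Theorem 3 is shown to be stationary, not to be a local minimum. Irregular arrays remain open.

## Appendix A: Proof of Theorem 1

By (5), we may assume that $k^2L\le cm$ for a small constant $c$.

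The matrix $\Sigma-\phi(0)\phi(0)^H/K(0)$ is positive semidefinite and Toeplitz, of rank $m-1$. Hence $\Sigma$ is represented by a measure $\mu_1$ with $m$ distinct atoms, which we call *nodes*. Their steering vectors form a basis, so

$$
K(b,b')=0\ \text{ for distinct nodes},\qquad
\mu_1=\sum_b\frac{\delta_b}{K(b)}.
$$

The plan is to transfer stationarity from $\gamma$ to the nodes, where an exact balance equation is available.

### A.1. Distribution of the nodes

**Lemma 3.** *Let $I$ be an arc.*

*(a) Every representing measure $\mu$ satisfies $\int_IK\,d\mu\le C(m|I|+L)$.*

*(b) The arc contains at least $cm|I|-L$ nodes.*

*Proof:* Identify $v\in\mathbb C^m$ with the polynomial $f$ of degree below $m$ given by $f(e^{i\theta})=e^{i(m-1)\theta/2}\phi(\theta)^Hv$. Write $\|f\|=\|v\|$ and $\|f\|_\Sigma^2=\int|f|^2d\mu$. Always $\|f\|_\Sigma^2\ge\lambda\|f\|^2$. On a subspace $U$ of codimension at most $L$, we also have $\|f\|_\Sigma^2\le\lambda e^L\|f\|^2$. Let $z_0=e^{i\theta_0}$ be the midpoint of $I$.

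(a) Put $s=|I|/2$. Consider $f=(z-z_0)^L\tilde f$, where $\tilde f\in U$ has degree below $m-L$ and vanishes at the $m$-th roots of unity within $3s$ of $z_0$. These $f$ form a subspace of codimension $O(m|I|+L)$. Discrete Parseval gives $\|\tilde f\|\le(3s)^{-L}\|f\|$. Thus

$$
\int_I|f|^2d\mu\le s^{2L}\lambda e^L\|\tilde f\|^2
\le(e/9)^L\|f\|_\Sigma^2\le\frac{\|f\|_\Sigma^2}m.
$$

Since $K$ is the sum of squared moduli of any $\Sigma$-orthonormal basis, a basis adapted to this subspace proves (a).

(b) Let $p$ be the number of nodes in $I$ plus $L$. Suppose that $p<cm|I|$, and put $r=\lfloor m/(4p)\rfloor$. Then $r|I|$ is large when $c$ is small. The polynomial $B(z)=r^{-1}\sum_{l=0}^{r-1}(z/z_0)^l$ satisfies

$$
|B(e^{i\theta})|\le\min\Big\{1,\frac\pi{r|\theta-\theta_0|}\Big\},
$$

and $|B|\ge1/2$ on the arc $|\theta-\theta_0|\le1/r$.

By counting dimensions, there is a nonzero $F$ of degree at most $p$ that vanishes at the nodes in $I$ and has $FB^p\in U$. Normalize its maximum modulus on the last arc to one. Lagrange interpolation at equally spaced points of that arc gives

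$$
|F(e^{i\theta})|\le\big(C\max\{1,r|\theta-\theta_0|\}\big)^p.
$$

Hence $|FB^p|\le C^p$ on the circle. The polynomial $f=FB^{2p}$ has degree below $m$ and maximum modulus at least $4^{-p}$. Computing its $\Sigma$-norm with $\mu_1$ gives

$$
\frac{\lambda16^{-p}}m\le\|f\|_\Sigma^2
\le\Big(\frac{2\pi}{r|I|}\Big)^{2p}\lambda e^LC^{2p}.
$$

As $me^L\le e^{2p}$, this is impossible when $r|I|$ is large. ∎

### A.2. Transfer of stationarity

Partition $\mathbb T$ into equal cells of length $\ell\in[C_1L/m,\,2C_1L/m]$. For large $C_1$, the middle half of each cell contains at least $cm\ell$ nodes. Given a cell $I$, choose a smooth $h$ supported in $I$, equal to one on its middle half, with

$$
0\le h\le1,\qquad |h'|\le C/\ell,\qquad |h''|\le C/\ell^2.
$$

Write $\tau(x)=\frac12\cot(x/2)$.

**Lemma 4.** $\ \big|\sum_bh(b)g'(b)/K(b)\big|\le Cm^2\ell\log^2m$.

*Proof:* Let $G$ be either $K$ or $K+|q|^2$. It is a trigonometric polynomial of degree below $m$, with $K\le G\le3K$.

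The signed measure $\xi=\mu_0-\mu_1$ annihilates all trigonometric polynomials of degree below $m$. For complex $z$ with $G(z)\ne0$, one such polynomial in $\theta$ is

$$
\Big(G'(\theta)-\frac{G'(z)}{G(z)}G(\theta)\Big)\tau(\theta-z).
$$

For nonreal $z$, it follows that

$$
\int G'(\theta)\tau(\theta-z)\,d\xi
=\frac{G'(z)}{G(z)}\int G(\theta)\tau(\theta-z)\,d\xi.
\tag{11}
$$

Let $\mathcal R=I+i[-\ell,\ell]$. Lemma 3(a), applied to dyadic enlargements of $I$, gives

$$
\int G(\theta)|\tau(\theta-z)|\,d|\xi|
\le C\Big(\frac{m\ell}{|\operatorname{Im}z|}+m\log m\Big),
\qquad z\in\mathcal R.
\tag{12}
$$

Next we bound $G'/G$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $\lambda e^L$. The mean of $\phi^H\Pi\phi$ is at most $L$, so this function is at most $m/2$ at some $\theta_0\in I$. There $G(\theta_0)\ge m/(2\lambda e^L)$.

Also $|G(z)|\le(3m/\lambda)e^{m|\operatorname{Im}z|}$. By Jensen's formula, $G$ has $O(mr+L)$ zeros within distance $r$ of $\theta_0$. Now $G'/G=\sum_\zeta\tau(z-\zeta)$, summed over its fewer than $2m$ zeros modulo $2\pi$. The $O(m\ell)$ zeros within $4\ell$ of $\theta_0$ each contribute $O(\ell)$ to the area integral over $\mathcal R$. Grouping the others dyadically gives

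$$
\iint_{\mathcal R}|G'/G|\,dA\le Cm\ell^2\log m.
\tag{13}
$$

Take a smooth cutoff $\chi$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Set $\tilde h(x+iy)=(h(x)+iyh'(x))\chi(y/\ell)$. Then $|\bar\partial\tilde h|\le C|y|/\ell^2$, and the Cauchy–Pompeiu formula gives

$$
h(\theta)=\frac1\pi\iint_{\mathcal R}\bar\partial\tilde h(z)\,\tau(\theta-z)\,dA.
$$

Combining this with (11)–(13) yields $|\int hG'\,d\xi|\le Cm^2\ell\log^2m$. Since $g=2K-(K+|q|^2)$, the same bound holds for $g$.

Finally, (3), Lemma 3(a), and integration by parts give

$$
\Big|\int hg'\,d\mu_0\Big|
\le m\int_IK\,d\gamma+\lambda\int|h'g|\frac{d\theta}{2\pi}
\le Cm^2\ell.
$$

Subtracting proves the lemma. ∎

### A.3. The balance equation

Define $t_j=x_j\cdot q(\theta_j)$ and $\omega=|q|^2/K\in[0,3/2]$. Also set

$$
T(\theta)=\sum_jt_j\tau(\theta_j-\theta),\qquad
A(\theta)=\prod_b\sin\frac{\theta-b}2,\qquad
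s(\theta)=\sum_j\frac{x_jA(\theta_j)}{2\sin((\theta_j-\theta)/2)}.
$$

Let $V$ be the space of real-valued functions of the form $v^H\phi(\theta)$. Put $e(\theta)=n^{-1/2}\phi(\theta)^H\mathcal E$, so that $|e|\le\sqrt{m\lambda}$. If the real and imaginary parts of the components of $f$ lie in $V$, then $\int\phi\phi^Hd\mu_1=\Sigma$ implies

$$
\int f\cdot q\,d\mu_1
=\sum_jf(\theta_j)\cdot x_j+\int f\cdot e\,\frac{d\theta}{2\pi}.
\tag{14}
$$

Fix a node $b$ that is not a source. Its Lagrange function in $V$ is

$$
l_b(\theta)=\frac{K(\theta,b)}{K(b)}
=\frac{A(\theta)}{2A'(b)\sin((\theta-b)/2)},
\qquad
l_b'(b)=\frac{K'(b)}{2K(b)}=\sum_{b'\ne b}\tau(b-b').
$$

Apply (14) to

$$
f_b(\theta)=\big(q(\theta)-q(b)l_b(\theta)\big)\tau(\theta-b).
$$

This is admissible because the first factor vanishes at $b$. Its values at the nodes are $f_b(b')=q(b')\tau(b'-b)$ and $f_b(b)=q'(b)-q(b)l_b'(b)$. We obtain the exact identity

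$$
T(b)=\sum_{b'\ne b}\big(1-\omega(b)-\omega(b')\big)\tau(b-b')
-\frac{g'(b)}{2K(b)}
+\frac{q(b)\cdot s'(b)}{A'(b)}
-\int f_b\cdot e\,\frac{d\theta}{2\pi}.
\tag{15}
$$

Multiply by $h(b)$ and sum over the nodes of a cell containing no source. We bound the four terms in turn.

*First term.* The coefficient $1-\omega(b)-\omega(b')$ is symmetric and bounded, while $\tau$ is odd. Symmetrization and Lemma 3(a) bound the sum by

$$
C\sum_{b\in I}\sum_{b'\ne b}\min\{\ell^{-1},|b-b'|^{-1}\}\le Cm^2\ell\log m.
$$

*Second term.* This is bounded by Lemma 4.

*Third term.* By (5),

$$
\Big|\frac{s(b)}{A'(b)}\Big|=\frac{|q(b)-q_\epsilon(b)|}{K(b)}\le\frac2{\sqrt{K(b)}}.
$$

The third term is therefore $O(m\log m)$ at each node where

$$
|s'|\le(m\log m)|s|.
\tag{16}
$$

We claim that (16) holds throughout all but $O(k)$ cells. This is clear if $s\equiv0$. Otherwise, with $z=e^{i\theta}$, write

$$
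s=\frac{e^{i\theta/2}R(z)}{\prod_j(z-e^{i\theta_j})},
$$

where $R$ is a vector polynomial of degree below $k$. The Fejér–Riesz theorem supplies a scalar polynomial $F$ of degree $k-1$, with all zeros in the closed disk, such that $|F|=|R|$ on the circle.

Bernstein's comparison theorem (Rahman & Schmeisser, 2002) says that, for such an $F$, any polynomial $P$ with $\deg P\le\deg F$ and $|P|\le|F|$ on the circle has $|P'|\le|F'|$ there. Applying it to each scalar projection of $R$ gives

$$
|s'|\le\Big(\frac12+\sum_\zeta\frac1{|z-\zeta|}\Big)|s|,
$$

where $\zeta$ runs over the zeros of $F$ and the points $e^{i\theta_j}$.

Remove the arcs within $1/m$ of these points. On the remainder, the factor in parentheses has integral $O(k\log m)$. By Markov's inequality, (16) fails on a set of measure $O(k/m)$. This set consists of $O(k)$ arcs, since it is defined by a rational inequality of degree $O(k)$. The claim follows.

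*Fourth term.* We have $|q-q(b)l_b|\le3\sqrt{m/\lambda}$. Bernstein's inequality gives

$$
|f_b(\theta)|\le C\sqrt{m/\lambda}\,\min\{m,|\theta-b|^{-1}\}.
$$

The fourth term is thus $O(m\log m)$ at each node.

In all but $O(k)$ cells we have now shown that

$$
\Big|\sum_bh(b)T(b)\Big|\le Cm^2\ell\log^2m.
$$

Let $M=C_2m\log^2m$, with $C_2$ large. The equation $|T|=M$ has at most $2k$ solutions, so discard the cells containing them as well. If $|T|>M$ somewhere in a remaining cell, this holds throughout that cell, with constant sign. The last sum then has modulus at least $cm\ell M$, a contradiction. Therefore

$$
E=\{\theta:|T(\theta)|>M\}\quad\text{satisfies}\quad|E|\le Ck\ell.
\tag{17}
$$

### A.4. Conclusion of the proof

As a function of $z=e^{i\theta}$,

$$
T=\frac i2\sum_jt_j\frac{e^{i\theta_j}+z}{e^{i\theta_j}-z}.
$$

It is analytic in the disk, with value $\frac i2\sum_jt_j$ at the origin.

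Let $\mathcal G(u)=\log|u+\sqrt{u^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. The function $\mathcal G(T/M)$ is subharmonic in the disk, has only logarithmic boundary singularities, and vanishes on $\mathbb T\setminus E$. Hence

$$
\operatorname{arsinh}\frac{|\sum_jt_j|}{2M}
\le\frac1{2\pi}\int_E\log\frac{2|T|}M\,d\theta.
\tag{18}
$$

Assume $T\not\equiv0$. The function $v=\log(|T|/M)$ is a constant plus a signed sum of at most $2k$ terms $\log|e^{i\theta}-\zeta|$. Its mean oscillation on every arc is therefore $O(k)$.

Cover $E$, up to a null set, by the maximal dyadic arcs in which it has density above $1/2$. Their total length is at most $2|E|$, and they are proper arcs by (17). On each parent arc, $v\le0$ on at least half the measure, so the mean of $v^+$ there is $O(k)$. The right side of (18) is thus at most $Ck|E|\le Ck^2\ell$.

Since $k^2\ell$ is bounded,

$$
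\Big|\sum_jt_j\Big|\le Ck^2\ell M\le Ck^2L\log^2m.
$$

The matrix $n^{-1/2}\Sigma^{-1/2}\Phi X$ has rank at most $k$, and $\|n^{-1/2}\Sigma^{-1/2}\mathcal E\|\le\beta$. Therefore $|\sum_jt_j-D|\le\beta\sqrt{kD}$. This bounds $D$, and (5) bounds $d$.

Finally, $HY-\Phi X=-\lambda\Sigma^{-1}\Phi X+H\mathcal E$. Its squared Frobenius norm is at most $2n\lambda(D+\beta^2d)$. ∎

## Appendix B: Proof of Lemma 1

Let $v$ be the first column of $\Sigma^{-1}$, and put $u(\theta)=\phi(\theta)^Hv/\sqrt{v_1}$. Block inversion gives

$$
K(x,y)-u(x)\overline{u(y)}=e^{-i(x-y)/2}K_{m-1}(x,y),
$$

where $K_{m-1}$ is the real kernel of the subarray with $m-1$ sensors. Consequently

$$
\Omega(x,y):=K(x,y)\sin\frac{x-y}2
=\operatorname{Im}\Big(e^{ix/2}u(x)\,\overline{e^{iy/2}u(y)}\Big).
$$

This is a determinant of two planar vectors, so it satisfies

$$
\Omega(\theta,y)\Omega(x,x')
=\Omega(\theta,x)\Omega(y,x')-\Omega(\theta,x')\Omega(y,x).
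\tag{19}
$$

Take $x'=x+\pi/m$. Then

$$
\lambda K(x,x')=\frac1{\sin(\pi/2m)}-\phi(x)^HH\phi(x').
$$

The mean of $\phi^HH\phi$ is $d$. Outside a set of $x$ of measure $O(d/m)$, this function is at most $m/\pi$ at both $x$ and $x'$. Call such $x$ *good*. For good $x$, we have $|\Omega(x,x')|\ge1/(2\lambda)$.

Fix $\theta$. Let $r_0=C(1+d)/m$ and $r_0\le r\le\pi/4$. At least half of $[\theta+r,\theta+2r]$ is good. Solve (19) for $K(\theta,y)$, average over these good $x$, and use

$$
\frac{\sin((y-x)/2)}{\sin((y-\theta)/2)}
=\cos\frac{x-\theta}2-\sin\frac{x-\theta}2\cot\frac{y-\theta}2.
$$

For $|y-\theta|\ge4r$, the result is

$$
K(\theta,y)=F_1(y)+r\cot\frac{y-\theta}2\,F_2(y),
\qquad
F_j(y)=\lambda\int K(y,x)\psi_j(x)\frac{dx}{2\pi}.
\tag{20}
$$

Here the $\psi_j$ do not depend on $y$, and

$$
\int\psi_j^2\,dx\le C\int_{\theta+r}^{\theta+3r}K(\theta,x)^2dx.
$$

Because $\Sigma\succeq\lambda I$,

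$$
\int F_j^2\,d\mu_0\le\lambda\int\psi_j^2\frac{dx}{2\pi}.
$$

Cauchy–Schwarz also gives $F_j(y)^2\le K(y)\int F_j^2d\mu_0$.

Set

$$
\mathcal M(r)=\int_{|y-\theta|\ge r}K(\theta,y)^2d\mu_0(y)\le K(\theta).
$$

The coefficient of $F_2$ in (20) is bounded, so

$$
\mathcal M(4r)\le C\big(\mathcal M(r)-\mathcal M(4r)\big),
\qquad
K(\theta,y)^2\le CK(y)\mathcal M(r).
$$

The first inequality gives $\mathcal M(4r)\le\frac C{1+C}\mathcal M(r)$. Iterating yields $\mathcal M(r)\le C(r_0/r)^{2a}K(\theta)$ for an absolute $a>0$. Now use the second inequality with $y=\theta'$ and $r=|\theta-\theta'|/4$. If this $r$ is below $r_0$, the lemma follows from $|\rho|\le1$. ∎
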